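# Safety-Critical Control of Mobile Robots with Finitely Many Planar Range Scans: Sharp Limits for Static Convex Obstacles

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much of an omnidirectional range scan a mobile robot needs in order to move safely. We use the model of Wu et al.: a linear robot with unmeasured internal states and sensing range $D_B$ must keep a distance $D$ from convex obstacles that are $D_o>2D$ apart and may be arbitrarily thin. We assume static obstacles and exact measurements, and we allow memory and an initial clearance. There are two contributions. First, we construct a safe controller that reaches every reachable target using finitely many planar scanners of fixed orientation. Their number does not depend on the width of the passages, and three suffice in $\mathbb R^3$ when $D_B>2D$. Second, we prove lower bounds for all deterministic controllers. No finite set of single beams suffices in $\mathbb R^3$. The least number of scanners is exactly $\lfloor\pi/(2\arccos(D/D_B))\rfloor+1$ when $D_o\ge D+D_B$, and at most twice that for every $D_o>2D$. With $m$ scanners, the least worst-case deviation from a commanded path in free space is $(1+o(1))\pi D/(2m)$.

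## I. Introduction

Safety guarantees for robots without maps usually assume a range sensor that sees in every direction [1], [2]. In particular, Wu et al. [1] prove safety of an output-feedback controller for linear robots among separated convex obstacles. Their quadratic program has one constraint for each of finitely many positive-basis directions, but each constraint is computed from the entire sphere of ranges. It is natural to ask how much of that sphere is needed.

The difficulty is that convex obstacles include points and wires, which fit between any two beams. The robot can move sideways to sweep the unseen directions, but it must already know that this motion is safe. In a passage barely wider than $2D$, it has almost no room to do so.

Complete range-based planners have been developed for point robots [3], [4], and [5] analyzes the kind of sensing that such a robot needs in three dimensions. For robots with a body, [6], [7] study planning within the space that has already been seen. The recent controller in [8] uses finite point clouds under an assumed bound on their discrepancy from the obstacle boundary. Information-theoretic limits of sensor-based control are given in [9]. To our knowledge, these works do not determine which fixed sets of directions permit both safety and progress.

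We make two contributions.

- *A safe and complete controller with a thin scan.* For every robot covered by [1, Theorem 1] and static obstacles, finitely many planar scanners replace the full scan, given memory and enough initial clearance (Theorem 1). Convexity and separation certify space that no beam has crossed, which makes the number of scanners independent of the passage width. A second controller tracks velocity commands away from obstacles (Theorem 2).
- *Matching limits.* We bound from below the dimension of the scan, the sensing range, the initial clearance and the tracking deviation (Theorem 3). This gives the exact scanner count for $D_o\ge D+D_B$, the sharp range threshold of equiangular scanners for arbitrarily narrow passages, and the asymptotically optimal deviation (Theorem 4).

Inferring convex shapes from rays goes back to geometric probing [10]. Our growth of a certified ball resembles nucleation in threshold growth models [11]. Unlike [1], we do not treat noise or moving obstacles, and we claim no bound on the time needed to reach a target.

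*Notations:* $\mathcal B(p,r)$ and $\bar{\mathcal B}(p,r)$ are open and closed Euclidean balls, $[a,b]$ is a segment, $\angle$ is the angle between vectors, and $*$ is convolution on $\mathbb R_+$.

## II. Problem Formulation

*Obstacles:* The obstacle set $\mathcal O\subset\mathbb R^n$, $n\ge2$, is the union of $\mathcal O_1,\dots,\mathcal O_{n_o}$, where $n_o\ge0$. The distances from $y$ to $\mathcal O_i$ and $\mathcal O$ are $d_i(y)$ and $d(y)$.

*Mobile robot model:* The robot is $\dot x=Ax+Bu$, with measured position $y=Cx\in\mathbb R^n$. Its unmeasured internal state is $N^Tx$, where the columns of $N$ form an orthonormal basis of $\ker C$.

*Control system setup:* Fix $D_B>D>0$ and a nonempty closed set $\Lambda$ of unit vectors. The robot measures
$$r(y,l)=\min\big(\{s\ge0:y+sl\in\mathcal O\}\cup\{D_B\}\big),\qquad l\in\Lambda .$$
In [1], $\Lambda$ is the whole sphere. Define
$$\alpha=\max_{|v|=1}\ \min_{l\in\Lambda}\angle(v,l),\qquad \theta_B=\arccos(D/D_B).$$
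A maximizing $v$ is called a *blind direction*. The number $\cos\alpha$ is the cosine measure of $\Lambda$ [12].

A controller is any deterministic causal rule that yields a unique absolutely continuous trajectory on $\mathbb R_+$. The lower bounds use the following consequence. If a second obstacle set would give the same measurements along the trajectory up to time $T$, then it gives the same trajectory up to $T$.

*Control objective:* Given $c_0\ge0$ and a clearance $c_D>0$, a controller is *safe* if $d(y(t))\ge D$ for all $t\ge0$, all commands, all obstacle sets satisfying Assumption 1, and all initial states with
$$|N^Tx(0)|\le c_0,\qquad d(y(0))\ge D+c_D .$$

When the command is a target $y_T$, the controller is *complete* if $y(t)\to y_T$ whenever $y_T$ and $y(0)$ lie in the same component of $\{d>D\}$. We say that $\Lambda$ *suffices* if, for every $c_0$, a safe and complete controller exists for some $c_D$.

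When the command is a velocity $v_c$ with $|v_c|\le\bar v_c$, where $\bar v_c>0$, the controller has *deviation at most* $a$ if the following holds for $\mathcal O=\emptyset$. For every such command there is a constant $y_0$ with
$$\limsup_{t\to\infty}\Big|y(t)-y_0-\int_0^tv_c\Big|\le a .$$

**Assumption 1.** The obstacles are nonempty, closed and convex, and any two are at least $D_o$ apart, where $D_o>2D$ is known.

**Assumption 2.** The robot satisfies the hypotheses of [1, Theorem 1]. It is controllable, observable, right invertible and minimum phase, $AC^T=0$, and both $C$ and the decoupling matrix have full row rank.

A *scanner* is the set of unit vectors in a hyperplane through the origin. It is a planar scanner for $n=3$ and a pair of opposite beams for $n=2$. We call $m$ scanners *equiangular* if they share an $(n-2)$-dimensional subspace and are spaced by $\pi/m$ around it. In that case $\alpha=\pi/(2m)$.

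**Assumption 3.** $\Lambda$ is a finite union of scanners or, if $n=2$, any finite set.

**Remark 1.** Under Assumption 3, each $l\in\Lambda$ lies in a hyperplane $H_l$ through the origin whose unit vectors near $l$ belong to $\Lambda$. Say that the robot *aims at* $z$ when $z=y+sl$ with $l\in\Lambda$ and $0<s<D_B$.

Let $z=y'+sl$ with such $l$ and $s$, and let $\delta>0$ be small. Consider a continuous path in $\mathcal B(y',\delta)$ whose endpoints lie on opposite sides of $y'+H_l$, each at distance at least $\epsilon>0$ from it. This path aims at every $z'\in\mathcal B(z,\epsilon)$. Indeed, it crosses $z'+H_l$, and at the crossing $z'-y$ is a vector of $H_l$ close to $sl$.

## III. Safety-Critical Controller Design

Assumptions 1–3 hold throughout this section.

### A. Output-Feedback Position Regulation

We use the velocity regulator of [1, Proposition 3], with its state estimate initialized at zero. For every $\gamma>0$, it computes $u$ linearly from $y$ and a reference $v_*$, and $u$ is bounded if $v_*$ is. For locally Lipschitz $v_*$ with $v_*(0)=0$, the error $\tilde v=\dot y-v_*$ satisfies
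$$|\tilde v(t)|\le c_1c_0e^{-c_2t}+(h*|\dot v_*|)(t),\tag{1}$$
where $c_1,c_2>0$, $h\ge0$ and $\int_0^\infty h=\gamma$.

**Proposition 1.** There is $g\ge0$ with $\int_0^\infty g=8\gamma$ such that, for every Lipschitz $w$ with $w(0)=y(0)$, the choice $v_*=(w-y)/(4\gamma)$ gives a bounded input and
$$|y-w|\le g*\big(|\dot w|+c_1c_0e^{-c_2(\cdot)}\big).\tag{2}$$

The propositions are proved in the Appendix.

To *follow a path with tolerance* $\epsilon$, first hold $w$ still until the initial transient and all earlier motion contribute at most $\epsilon/2$ to (2) at all later times. This is possible because $g$ is integrable. Then move $w$ along the path at speed $\epsilon/(16\gamma)$. The bound $|y-w|\le\epsilon$ then holds until $w$ starts along another path.

### B. Certification of Free Space

Fix $0<\rho\le c_D$. Let $\mathcal E(t)$ be the set of hit points $y+r(y,l)l$, with $r(y,l)<D_B$, recorded up to time $t$. Let $\mathcal F(t)$ be the union of $\mathcal B(y(0),\rho+D)$ and the interior of the swept set
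$$\{y(t')+sl:\ t'\le t,\ l\in\Lambda,\ 0\le s<r(y(t'),l)\}.$$
Define
$$\begin{aligned}\mathcal G(t)&=\mathcal F(t)\cup\{z:\ |z-e|<D_o\text{ and }[e,z]\cap\mathcal F(t)\ne\emptyset\text{ for some }e\in\mathcal E(t)\},\\ \mathcal C(t)&=\{y:\bar{\mathcal B}(y,D)\subset\mathcal G(t)\}.\end{aligned}\tag{3}$$

Both sets are open and nondecreasing in $t$. An obstacle point $z$ with $|z-e|<D_o$ belongs to the same obstacle as $e$, so $[e,z]\subset\mathcal O$. Hence $\mathcal G(t)$ misses $\mathcal O$, and $d>D$ on $\mathcal C(t)$.

List as $\Gamma_1,\Gamma_2,\dots$ the polygonal paths from $y(0)$ with vertices in $y(0)+\mathbb Q^n$, each appearing infinitely often. Stage $j$ of the controller starts at a time $t_j$ with $w=y(0)$ and proceeds as follows.

1. If $\mathcal C(t_j)$ contains a polygonal path from $y(0)$ to $y_T$, follow it with a tolerance that keeps $y$ in $\mathcal C(t_j)$. Then hold $w=y_T$ forever.
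2. Otherwise, if $\mathcal C(t_j)$ contains the closed $\rho/j$-neighborhood of $\Gamma_j$, follow $\Gamma_j$ out and back with tolerance $\rho/j$.
3. Wait one time unit and start the next stage.

For the analysis, suppose that step 1 never applies. Write $\mathcal E,\mathcal F,\mathcal G,\mathcal C$ for the unions over $t$. By compactness, $\mathcal C=\{y:\bar{\mathcal B}(y,D)\subset\mathcal G\}$. Let $\mathcal P$ be the component of $\mathcal C$ that contains $\mathcal B(y(0),\rho)$.

**Proposition 2.** Let $y'\in\mathcal P$, $l\in\Lambda$, $0<s<D_B$ and $z=y'+sl$.

(a) If $[y',z]$ misses $\mathcal O$, then $z\in\mathcal F$.

(b) Suppose that $z\in\mathcal O_i$, that $\nu$ is an outer unit normal of $\mathcal O_i$ at $z$ with $\nu^Tl<0$, and that $[y',z]$ misses the other obstacles. Then
$$\{z':|z'-z|<D_o,\ \nu^T(z'-z)>0\}\subset\mathcal G .$$

### C. Propagation Along an Obstacle

Fix $i$ and let $\Sigma=\{d_i=D\}$. This is a $C^1$ hypersurface. Each $\xi\in\Sigma$ can be written as $e(\xi)+D\nu(\xi)$, where $e(\xi)$ is the nearest point of $\mathcal O_i$ and $\nu(\xi)$ is the unit normal. Both are continuous in $\xi$. Define the nonempty convex cap
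$$\mathcal Q(\xi)=\{y:\ |y-e(\xi)|<D_o-D,\ \ \nu(\xi)^T(y-e(\xi))>D\},$$
and let $\mathcal Z=\{\xi\in\Sigma:\mathcal Q(\xi)\subset\mathcal P\}$.

Call $\xi$ *sighted* if the hypotheses of Proposition 2(b) hold for $z=e(\xi)$, $\nu=\nu(\xi)$ and some $l,s$. Let $\mathcal S$ be the set of sighted points. In the topology of $\Sigma$, three facts hold.

- **(F1)** $\mathcal Z$ is closed. Each point of $\mathcal Q(\xi)$ lies in $\mathcal Q(\xi')$ for all $\xi'$ near $\xi$.
- **(F2)** $\mathcal S$ is open, and $\mathcal Q(\xi)\subset\mathcal C$ for $\xi\in\mathcal S$. The same $l,s$ work for nearby points, and Proposition 2(b) gives the inclusion.
- **(F3)** $\mathcal S\cap\mathcal Z$ is open and contains every connected subset of $\mathcal S$ that it meets. By (F2), a sighted $\xi$ belongs to $\mathcal Z$ exactly when $e(\xi)+\frac{D_o}2\nu(\xi)\in\mathcal P$. This gives openness, and (F1) gives the rest.

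We work under either of two conditions:
$$\min\{D_B,\,D_o-D\}\cos\alpha>D;\tag{C1}$$
$$\alpha\le\pi/6\quad\text{and}\quad D_B\cos2\alpha>D.\tag{C2}$$
Condition (C2) does not involve $D_o$.

**Proposition 3.** Let $\Sigma$ be connected and $\xi_0\in\mathcal Z$. Then $\mathcal Z=\Sigma$ in each of the following cases.

(a) (C1) holds.

(b) (C2) holds, and every point of $\Sigma\cap\mathcal B(\xi_0,2D\sin\alpha)$ is sighted.

In case (a), each boundary point is seen from its own cap. In case (b), the caps may be too small for that. Instead, the rim of a certified patch is seen from other points of the patch.

### D. Safe and Complete Navigation

Put $L=D$ under (C1), and
$$L=D+D\sin^2\alpha\,\Big(1+\frac{2D}{\rho+D}\Big)$$
under (C2). We require that, for some $s\in(0,D_B)$,
$$(\rho+L)^2-2s(\rho+L)\cos\alpha+s^2<\rho^2.\tag{4}$$

**Theorem 1.** Under Assumptions 1–3 and either (C1) or (C2), condition (4) holds for all large $\rho$. For any $\rho$ satisfying (4) and any $\gamma>0$, the controller of Section III-B is safe and complete with $c_D=\max\{\rho,8\gamma c_1c_0\}$, and its input is bounded.

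*Proof.*

*1) Choice of $\rho$ and safety.* The two sides of (4) differ by $2\rho(L-s\cos\alpha)+O(1)$ as $\rho\to\infty$. It is therefore enough that $\lim L<D_B\cos\alpha$. This is immediate under (C1). Under (C2), it follows from $(1+\sin^2\alpha)\cos2\alpha\le\cos\alpha$.

While $w$ rests at $y(0)$, we have $|y-y(0)|\le c_D$. At all other times, $y$ lies in some $\mathcal C(t_j)$. Thus the controller is safe. Its input is bounded by Proposition 1.

If step 1 of the controller ever applies, then (2) gives $y(t)\to y_T$. Suppose from now on that it never applies.

*2) Preliminaries.* The boundary of a convex set with nonempty interior is connected unless the set is a slab. Suppose that an obstacle is a slab or a hyperplane. Extend it to a half-space on the side away from the robot, and discard the obstacles on that side. This changes neither the measurements nor the reachable targets. We may thus assume that every $\{d_i=D\}$ is connected.

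Call $\mathcal O_i$ *mapped* if $\{D<d_i<D_o-D\}\subset\mathcal P$. This is the case when $\mathcal Z=\Sigma$. The set
$$\mathcal P^+=\mathcal P\cup\bigcup_{\mathcal O_i\text{ mapped}}\{d_i\le D\}$$
is open, and its points are farther than $D$ from every unmapped obstacle.

The set $X=\{p:\mathcal B(p,\rho)\subset\mathcal P^+\}$ is closed and contains $y(0)$. We show that it is open. Fix $p\in X$, and note that $\mathcal B(p,\rho+D)$ misses all unmapped obstacles. We need two observations.

**(O1)** If $0<|z-p|\le\rho+L$, then $z-sl\in\mathcal B(p,\rho)$ for some $s\in(0,D_B)$ and $l\in\Lambda$ with $\angle(l,z-p)\le\alpha$. For $|z-p|=\rho+L$ this is (4), and the general case follows by scaling about $p$.

**(O2)** If, in addition, $z$ is farther than $D$ from all mapped obstacles, then there is $s'\in(0,s]$ such that $z-s'l\in\mathcal P$ and $[z-s'l,z]$ misses all mapped obstacles. To see this, walk from $z$ toward $z-sl$. Stop just before the distance to a mapped obstacle first equals $D$, or at the endpoint if that never happens.

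*3) No unmapped obstacle touches $\bar{\mathcal B}(p,\rho+D)$.* Suppose that an unmapped $\mathcal O_i$ touches this ball at $e_0$. Then $\nu_0=(p-e_0)/(\rho+D)$ is an outer normal at $e_0$. Put $\xi_0=e_0+D\nu_0$.

Apply (O1) and (O2) to $e_0$. Apart from $e_0$, the resulting segment lies in $\mathcal B(p,\rho+D)$, so $\xi_0$ is sighted. For small $\epsilon>0$, the point $\xi_0+\epsilon\nu_0$ lies in $\mathcal Q(\xi_0)\subset\mathcal C$ and in $\mathcal P^+$, hence in $\mathcal P$. Thus $\xi_0\in\mathcal Z$. Under (C1), Proposition 3(a) shows that $\mathcal O_i$ is mapped, a contradiction.

Under (C2), let $\xi=e+D\nu\in\Sigma$ satisfy $|\xi-\xi_0|<2D\sin\alpha$. We show that $\xi$ is sighted. Put $a=e_0-e$ and $b=D(\nu_0-\nu)$, so that $a+b=\xi_0-\xi$. Convexity gives $\nu^Ta\le0\le\nu_0^Ta$. Therefore
$$0\le D\nu_0^Ta\le a^Tb\le\tfrac14|a+b|^2<D^2\sin^2\alpha,\qquad |a|,|b|<2D\sin\alpha .$$
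Since $p-e=(\rho+D)\nu_0+a$, it follows that
$$0\le|p-e|^2-(\rho+D)^2\le2(\rho+D)(L-D).\tag{5}$$
Hence $|p-e|\le\rho+L$, and (O1) and (O2) apply to $e$. It remains to check the sign of $\nu^Tl$ and that no other unmapped obstacle blocks the segment.

The bound on $|b|$ gives $\angle(\nu_0,\nu)<2\alpha$. Projection onto $\bar{\mathcal B}(e,D)$ is nonexpansive and fixes $\xi$, and $|\xi_0-e|\ge D$. Hence $\angle(\xi_0-e,\nu)<2\alpha$ as well. The vector $p-e=\rho\nu_0+(\xi_0-e)$ thus makes an angle below $2\alpha$ with $\nu$. Consequently $\angle(-l,\nu)<3\alpha\le\pi/2$, so $\nu^Tl<0$.

Let $s_1\le s_2$ be the roots of $|e-sl-p|=\rho+D$. Their product is the middle term of (5), and $s_2\ge(\rho+D)\cos\alpha$. Hence
$$s_1\le\frac{2(L-D)}{\cos\alpha}\le\frac{6D\sin^2\alpha}{\cos\alpha}\le\sqrt3\,D<D_o .$$
Up to $s_1$, the segment misses the other obstacles by separation. Beyond $s_1$, it lies in $\mathcal B(p,\rho+D)$. So $\xi$ is sighted, and Proposition 3(b) gives the same contradiction.

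*4) The closed ball lies in $\mathcal P^+$.* Let $y=p+\rho v$ with $|v|=1$. If $d_i(y)<D_o-D$ for a mapped obstacle, then $y\in\mathcal P^+$. Otherwise, the points of $\mathcal B(p,\rho)$ near $y$ belong to $\mathcal P$. It then suffices to show that every $z\in\bar{\mathcal B}(y,D)$ lies in $\mathcal G$.

If $z\ne y+Dv$, then the convex set $\mathcal B(z,D)\cap\mathcal B(p,\rho)$ is nonempty and has $y$ in its closure. It therefore meets $\mathcal P$, and $z\in\mathcal G$.

Now let $z=y+Dv$. For every mapped obstacle, $d_i(z)\ge D_o-2D>0$. If $d_i(z)\le D$ for one of them, then $z$ is within $D$ of a point of $\{D<d_i<D_o-D\}\subset\mathcal P$, so $z\in\mathcal G$. Otherwise, apply (O1) and (O2) to $z$. The segment misses the unmapped obstacles by part 3, and Proposition 2(a) gives $z\in\mathcal F$.

*5) Completeness.* Since $\mathcal P^+$ is open, part 4 shows that $X$ is open. Hence $X=\mathbb R^n$ and $\mathcal P=\{d>D\}$. A reachable target is then joined to $y(0)$ by a polygonal path in $\mathcal P$. By compactness, this path lies in some $\mathcal C(t_j)$, and step 1 would apply. So step 1 can fail forever only if the target is unreachable. ∎

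### E. Tracking a Velocity Command

**Theorem 2.** Let Assumptions 1–3 hold, and let $\rho$ satisfy (4) with $L=D$. For every $c_0$ and $\bar v_c$, there are $c_D$, $T_0$ and a safe controller with bounded input that has the following property. With $p(t)=y(0)+\int_{T_0}^tv_c$,
$$|y(t)-p(t)|<\rho$$
holds at every $t\ge T_0$ such that $d(p)>D+2\rho$ on $[T_0,t]$. In particular, the deviation is at most $\rho$.

*Proof.*

*1) A scanning pattern.* By (O1), each $z$ with $|z|=\rho+D$ equals $y'+sl$ for some $y'\in\mathcal B(0,\rho)$, $l\in\Lambda$ and $s\in(0,D_B)$. Take a short segment in $\mathcal B(0,\rho)$ that is centered at $y'$ and normal to $H_l$. By Remark 1, following it accurately enough aims at a fixed neighborhood of $z$.

Finitely many of these neighborhoods cover the sphere. Join their segments into a Lipschitz, 1-periodic curve $q$ in $\mathcal B(0,\rho)$ with $q(0)=0$. There is then $0<\epsilon<\rho-\max|q|$ such that any continuous path within $\epsilon$ of $q$ for one period aims at every point of the sphere.

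*2) The controller.* Choose $T>0$ with $\bar v_cT\le\epsilon/4$. Set $w=y(0)$ before $T_0$, and $w(t)=p(t)+q((t-T_0)/T)$ afterward. At the end of a period, freeze $w$ and $p$ forever if some recorded hit lies within $D+2\rho$ of $p$.

Using (2), choose $\gamma$ and then $T_0$ so that $|y-w|\le\epsilon/2$ for $t\ge T_0$. Then $|y-p|<\rho$ for $t\ge T_0$. Take $c_D=\max\{2\rho,8\gamma c_1c_0\}$, which gives safety before $T_0$.

*3) Safety.* Suppose that $p$ first reaches distance $\rho+D$ from an obstacle point $o$ at time $t_1$. Then $t_1>T_0+2T$, so a full period lies in $[t_1-2T,t_1)$. During that period, $y$ is within $\epsilon$ of the pattern centered at $p(t_1)$, so the robot aims at $o$. It records a hit on $[y,o]\subset\bar{\mathcal B}(p(t_1),\rho+D)$ and freezes before $t_1$, a contradiction. Thus $d(p)>\rho+D$ and $d(y)>D$ for all $t\ge T_0$. ∎

## IV. Lower Bounds for Arbitrary Controllers

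The next theorem needs neither Assumption 2 nor any bound on the input. Parts (a) and (e) use unbounded obstacles, which Assumption 1 permits, as does [1].

**Theorem 3.** Consider any safe controller with any command. In (a)–(d), $y$ is its trajectory for $\mathcal O=\emptyset$ and $y(0)=0$, and $v$ is a blind direction.

(a) *Range.* If $\alpha\ge\theta_B$, then $v^Ty(t)\le c_D$ for all $t$.

(b) *Dimension.* If $n\ge3$ and $\Lambda$ has zero $(n-2)$-dimensional Hausdorff measure, then $|y(t)|\le c_D$ for all $t$.

(c) *Deviation.* If $0<\alpha<\theta_B$ and $v^Ty(t)\to\infty$, then $\limsup_{t\to\infty}\operatorname{dist}(y(t),\ell)\ge D\sin\alpha$ for every line $\ell$ parallel to $v$.

(d) *Clearance.* If $\Lambda$ consists of $m$ scanners and $c_D\le D/(6m)$, then $|y(t)|<2c_D$ for all $t$.

(e) *Narrow passages.* Let $\Lambda$ consist of finitely many scanners. Suppose that some direction in one of them makes an angle greater than $\theta_B$ with every direction in the others. Then, for all $D_o>2D$ sufficiently close to $2D$, no safe controller is complete, whatever $c_D$ is.

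*Proof.*

*(a)* Take the obstacle $\{o:v^To\ge D+c_D\}$. Since $v^Tl\le D/D_B$ on $\Lambda$, every range measured from a safe position equals $D_B$. The safe trajectory for this obstacle is therefore also the trajectory for $\mathcal O=\emptyset$.

*(b)* Parametrize a finite piece of the trajectory by arc length. The points $y+sl$ with $0\le s\le D_B$ and $l\in\Lambda$ then form a Lipschitz image of the product of a rectangle with $\Lambda$. This image has zero volume. If $|y(T)|>c_D$, then the nonempty open set $\mathcal B(y(T),D)\setminus\bar{\mathcal B}(0,D+c_D)$ contains a point $o$ that no beam meets by time $T$. Safety fails for $\mathcal O=\{o\}$.

*(c)* Suppose that $\operatorname{dist}(y(t),\ell)\le a<D\sin\alpha$ for $t\ge T_0$. Choose $o\in\ell$ with $v^T(o-y(t))>D_B+c_D$ on $[0,T_0]$. Choose $D'\in(a/\sin\alpha,D)$.

The robot passes within $a$ of $o$, so there is a first time $T$ with $|y(T)-o|=D'$. On $[T_0,T]$, we have $v^T(o-y)>0$ and
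$$\sin\angle(o-y,v)\le a/D'<\sin\alpha .$$
Hence no beam meets $o$ by time $T$, and safety fails for $\mathcal O=\{o\}$.

*(d)* Write $c=c_D$. Suppose that $|y|$ first equals $2c$ at time $T$, with $y(T)=2c\omega$. All beams up to $T$ lie in $m$ slabs centered at the origin, of total width $4cm\le2D/3$.

Bang's theorem [13] states that slabs covering a ball have total width at least its diameter. So some point of $\bar{\mathcal B}\big(\frac23(D+c)\omega,\frac13(D+c)\big)$ is uncovered. Scale it outward to a point $o$ with $|o|=D+c$. Then $o$ is still uncovered, and $\angle(o,\omega)\le\pi/6$. Since $c\le D/6$,
$$|o-y(T)|^2\le D^2-(2\sqrt3-2)cD+(5-2\sqrt3)c^2<D^2 .$$
Safety fails for $\mathcal O=\{o\}$.

*(e)* Let $\omega$ be the given direction, $H$ the hyperplane of its scanner, and $\tau$ a unit normal of $H$. Put $n_\pm=\tau\sin\beta\pm\omega\cos\beta$. Choose $\beta>0$ small, and then $D'<D$ close to $D$, such that
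$$D_B\,n_\pm^Tl\le D'\quad\text{for all }l\in\Lambda\setminus H,\qquad D'(\cos\beta+\sec\beta)>2D.\tag{6}$$
Let $2D<D_o\le D'(\cos\beta+\sec\beta)$, and define
$$K_\pm=\{o:n_\pm^To\ge D',\ \tau^To\le0\},\qquad K'_\pm=\{o:n_\pm^To\ge D',\ \tau^To\le D'\sin\beta\}.$$
We have $\pm\omega^To\ge D'\sec\beta$ on $K_\pm$, and $\pm\omega^To\ge D'\cos\beta$ on $K'_\pm$. Thus the pairs $(K_+,K_-)$, $(K'_+,K_-)$ and $(K_+,K'_-)$ all satisfy Assumption 1. For large $\lambda$, the start $y(0)=-\lambda\tau$ has clearance at least $c_D$ for all three.

For the first pair, the line $\mathbb R\tau$ lies in $\{d>D\}$, so the target $D\tau$ is reachable. A complete controller must therefore reach the boundary of the wedge $\{y:n_+^Ty\le0,\ n_-^Ty\le0\}$. Let this first happen at time $T$, say with $n_+^Ty(T)=0$.

In the wedge, $\tau^Ty\le0$, so beams in $H$ miss $K'_+\setminus K_+$. By (6), the other beams cannot reach it at a range below $D_B$. The pair $(K'_+,K_-)$ thus gives the same trajectory up to $T$. But $y(T)+D'n_+\in K'_+$, so safety fails. ∎

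## V. Optimal Scanner Counts and a Numerical Example

**Theorem 4.** Let Assumptions 1 and 2 hold, and put $m_0=\lfloor\pi/(2\theta_B)\rfloor+1$.

(a) Fewer than $m_0$ scanners never suffice. If $D_o\ge D+D_B$, then $m_0$ equiangular scanners suffice. For every $D_o>2D$, $\lfloor\pi/\theta_B\rfloor+1\le2m_0$ equiangular scanners suffice.

(b) Consider $m\ge2$ equiangular scanners. If $D_B\cos(\pi/m)>D$, they suffice for every $D_o>2D$. If $D_B\cos(\pi/m)<D$, they do not suffice for $D_o$ close to $2D$.

(c) Fix $D$, $D_B$ and $D_o$, and let $m\to\infty$. The infimal deviation over all arrangements of $m$ scanners and all safe controllers is $(1+o(1))\pi D/(2m)$. For $c_0=0$, the infimal clearance of a safe and complete controller lies between $D/(6m)$ and $(1+o(1))\pi D/(2m)$.

(d) If $n=2$ and $D_o\ge D+D_B$, then the least number of single beams that suffices is $\lfloor\pi/\theta_B\rfloor+1$.

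*Proof.* A zone of width $2\alpha$ is the set of unit vectors within angle $\alpha$ of a hyperplane through the origin. Jiang and Polyanskii [14] proved that zones covering the sphere have total width at least $\pi$. Hence any $m$ scanners have $\alpha\ge\pi/(2m)$, and equiangular scanners attain this value.

Part (a) now follows from Theorem 3(a), and from Theorem 1 under (C1) and (C2), respectively. For (C2), note that $\lfloor\pi/\theta_B\rfloor+1\ge3$.

In (b), the first inequality forces $m\ge3$ and gives (C2). Under the second, apply Theorem 3(e) to a scanner direction orthogonal to the common subspace. It makes an angle of at least $\pi/m>\theta_B$ with the other scanners.

The lower bounds in (c) are Theorem 3(a), (c) and (d). For the upper bounds, fix $\epsilon>0$, take equiangular scanners, and set $\rho=(1+\epsilon)D\alpha$ and $s=(\rho+L)\cos\alpha$. As $m\to\infty$, both $L$ and $s$ tend to $D$. Condition (4) reads $(\rho+L)\sin\alpha<\rho$, which eventually holds, as does (C2). Apply Theorems 1 and 2.

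Part (d) is proved like (a), since $k$ beams in the plane have $\alpha\ge\pi/k$, with equality for equal spacing. ∎

*Numerical example:* Take the planar parameters $D=0.7$, $D_B=3$ and $D_o=2$ from the simulation in [1], with the obstacles held still.

- Four beams along the axes satisfy (C1), and a clearance of $1.7$ is enough for a start at rest.
- Six equally spaced beams satisfy (C2), so they suffice for every $D_o>1.4$.
- If only the 15 positive-basis directions of that simulation are measured, then $\alpha=12^\circ$. By Theorems 2 and 3(c), the least deviation lies between $D\sin\alpha\approx0.146$ and $D\sin\alpha/(1-\sin\alpha)\approx0.184$.

In $\mathbb R^3$, by Theorem 3(b), measuring only along a finite positive basis would confine every safe controller to its initial clearance.

## VI. Conclusions

For static separated convex obstacles and exact measurements, the scan used in [1] can lose one dimension, and no more. A number of scanners that depends only on $D_B/D$ then permits safe navigation through every passage. The price is memory, together with an initial clearance and a tracking deviation that are both of order $D/m$ for a start at rest. The exact count for $2D<D_o<D+D_B$ is determined here only within a factor of two. Noisy ranges, moving obstacles and efficient exploration remain open.

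## Appendix: Proofs of the Propositions

### A. Proof of Proposition 1

Put $k=1/(4\gamma)$ and $\varphi=|\dot w|+|\tilde v|$. The closed loop is linear, so $v_*$ is locally Lipschitz, and $\dot v_*=k(\dot w-\tilde v-v_*)$. Hence
$$|v_*|\le ke^{-k(\cdot)}*\varphi,\qquad|\dot v_*|\le k(\varphi+|v_*|).$$
By (1),
$$\varphi\le|\dot w|+c_1c_0e^{-c_2(\cdot)}+\kappa*\varphi,\qquad\kappa=kh+k^2h*e^{-k(\cdot)} .$$
Here $\int\kappa=2k\gamma=1/2$. Iterate this inequality. The remainder tends to zero because $\varphi$ is locally bounded.

Since $|y-w|=|v_*|/k$, we obtain (2) with $g=e^{-k(\cdot)}*\sum_{j\ge0}\kappa^{*j}$, whose integral is $2/k=8\gamma$. In particular, $v_*$ and $u$ are bounded. ∎

### B. Proof of Proposition 2

For small $\delta$, choose two points of $y(0)+\mathbb Q^n$ in $\mathcal B(y',\delta)\subset\mathcal P$, on opposite sides of $y'+H_l$. Some listed path lies in $\mathcal P$ and ends with the segment between them. By compactness, a neighborhood of this path lies in some $\mathcal C(t)$. The path is therefore followed with arbitrarily small tolerance. By Remark 1, within a finite time the robot aims at every point of a neighborhood of $z$, from positions in $\mathcal B(y',\delta)$.

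(a) For small $\delta$, all these lines of sight miss the closed set $\mathcal O$. A neighborhood of $z$ is thus swept, and $z\in\mathcal F$.

(b) For small $\delta$, the line of sight to $z$ misses the other obstacles. Apart from $z$, it lies strictly on the outer side of the supporting hyperplane. Thus $z\in\mathcal E$.

Let $z''$ be close to $z$, with $\nu^T(z''-z)>0$. Part (a), applied from $y'+z''-z$, gives $z''\in\mathcal F$. For every $z'$ in the stated half-ball, $[z,z']$ contains such a point. Hence $z'\in\mathcal G$ by (3). ∎

### C. Proof of Proposition 3

*(a)* Let $\xi\in\mathcal Z$. Choose $l\in\Lambda$ within angle $\alpha$ of $-\nu(\xi)$, and choose $s$ with $D/\cos\alpha<s<\min\{D_B,D_o-D\}$. Then $e(\xi)-sl\in\mathcal Q(\xi)\subset\mathcal P$, and separation keeps the other obstacles off the segment. So $\mathcal Z\subset\mathcal S$. By (F1) and (F3), $\mathcal Z$ is open and closed, and therefore equals $\Sigma$.

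*(b)* Put $r_0=2D\sin\alpha\le D$. For $\zeta\in\Sigma$, define the patch $\mathcal A(\zeta)=\Sigma\cap\mathcal B(\zeta,r_0)$.

*1) Shape of a patch.* Let $\xi=e+D\nu\in\Sigma$ with $0<\sigma=|\zeta-\xi|\le r_0$. Write $\zeta-\xi=a\tau-b\nu$, where $a\ge0$ and $\tau\perp\nu$ is a unit vector. Convexity gives $b\ge0$, and $|\zeta-e|\ge D$ gives $b\le\sigma^2/(2D)$. Hence
$$a\ge\sigma\sqrt{1-\sigma^2/(4D^2)}>0.\tag{7}$$
So $\xi$ is not a local minimum on $\Sigma$ of the distance to $\zeta$. It follows that the closure of $\mathcal A(\zeta)$ is $\Sigma\cap\bar{\mathcal B}(\zeta,r_0)$. Also, each component of $\mathcal A(\zeta)$ contains a local minimum of that distance, so $\mathcal A(\zeta)$ is connected. By (F3), $\mathcal A(\xi_0)\subset\mathcal Z$.

*2) The rim of a certified patch is sighted.* Suppose that $\mathcal A(\zeta)\subset\mathcal Z$. By (F1), its closure also lies in $\mathcal Z$. Take $\xi$ as above with $\sigma=r_0$. Then (7) gives $a\ge D\sin2\alpha$.

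Choose $l\in\Lambda$ so that $\omega=-l$ is within angle $\alpha$ of $\nu\cos\alpha+\tau\sin\alpha$. Put $\phi=\angle(\omega,\nu)$. Then
$$\phi\le2\alpha\le\pi/3,\qquad\tau^T\omega\ge(1-\cos\phi)\cot\alpha .$$
Since $s\cos\phi\le d_i(e+s\omega)\le s$, there is a point $\xi'=e+s\omega\in\Sigma$ with $D\le s\le D/\cos\phi$. In particular, $s<D_B$, $s-D\le D$ and $s-D\le s(1-\cos\phi)$. Therefore
$$|\xi'-\xi|^2=(s-D)^2+2sD(1-\cos\phi)\le3sD(1-\cos\phi).$$
On the other hand, $\nu^T(\xi'-\xi)\le0$, so
$$2(\xi'-\xi)^T(\zeta-\xi)\ge2as\,\tau^T\omega\ge4sD(1-\cos\phi)\cos^2\alpha\ge3sD(1-\cos\phi).$$
These two inequalities give $|\xi'-\zeta|\le r_0$, so $\xi'\in\mathcal Z$.

Because $e\in\mathcal O_i$, we have $\nu(\xi')^T(\xi'-e)\ge D$, and hence $\nu(\xi')^T\omega>0$. For small $\epsilon>0$, the point $e+(s+\epsilon)\omega$ therefore lies in $\mathcal Q(\xi')\subset\mathcal P$. Moreover, $s+\epsilon<\min\{D_B,D_o\}$. Thus $\xi$ is sighted.

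*3) Moving the patch.* The set $\{\zeta\in\Sigma:\mathcal A(\zeta)\subset\mathcal Z\}$ is closed and contains $\xi_0$. For each of its points, part 2 and (F3) place the compact set $\Sigma\cap\bar{\mathcal B}(\zeta,r_0)$ in the interior of $\mathcal Z$. The set is therefore also open, and it equals $\Sigma$. Hence $\mathcal Z=\Sigma$. ∎

## References

[1] S. Wu, T. Liu, J. Ding, Y. Li, T. Chai, and Z.-P. Jiang, "Safety-critical output-feedback control of mobile robots with finite-range, set-valued obstacle measurements," arXiv:2611.36836, 2026.

[2] O. Arslan and D. E. Koditschek, "Sensor-based reactive navigation in unknown convex sphere worlds," *Int. J. Robot. Res.*, vol. 38, 2019.

[3] V. J. Lumelsky and T. Skewis, "Incorporating range sensing in the robot navigation function," *IEEE Trans. Syst., Man, Cybern.*, vol. 20, 1990.

[4] I. Kamon, E. Rimon, and E. Rivlin, "Range-sensor-based navigation in three-dimensional polyhedral environments," *Int. J. Robot. Res.*, vol. 20, 2001.

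[5] K. N. Kutulakos, V. J. Lumelsky, and C. R. Dyer, "Vision-guided exploration: A step toward general motion planning in three dimensions," in *Proc. IEEE Int. Conf. Robot. Autom.*, 1993.

[6] K. Gupta and Y. Yu, "On eye-sensor based path planning for robots with non-trivial geometry/kinematics," in *Proc. IEEE Int. Conf. Robot. Autom.*, 2001.

[7] G. Goretkin, L. P. Kaelbling, and T. Lozano-Pérez, "Look before you sweep: Visibility-aware motion planning," in *Proc. Workshop Algorithmic Found. Robot.*, 2018.

[8] D. Zarabini, S. Di Gregorio, and G. Notarstefano, "Distance-certified safe control in unknown environments via spatio-temporal composition of Gaussian processes," arXiv:2611.19025, 2026.

[9] A. Majumdar, Z. Mei, and V. Pacelli, "Fundamental limits for sensor-based robot control," *Int. J. Robot. Res.*, 2023.

[10] R. Cole and C. K. Yap, "Shape from probing," *J. Algorithms*, vol. 8, 1987.

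[11] J. Gravner and D. Griffeath, "Threshold growth dynamics," *Trans. Amer. Math. Soc.*, vol. 340, 1993.

[12] T. G. Kolda, R. M. Lewis, and V. Torczon, "Optimization by direct search: New perspectives on some classical and modern methods," *SIAM Rev.*, vol. 45, 2003.

[13] T. Bang, "A solution of the 'plank problem'," *Proc. Amer. Math. Soc.*, vol. 2, 1951.

[14] Z. Jiang and A. Polyanskii, "Proof of László Fejes Tóth's zone conjecture," *Geom. Funct. Anal.*, vol. 27, 2017.
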